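# Inverse Parallax: Accepted Segments Determine the Shape of a Perception Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological parallax probes a trained model by asking which segments between data points it accepts. We prove that, when the data fill the model, the answers determine its shape. Only the abstract graph of accepted segments is needed, with no coordinates and no lengths.

For compact Lipschitz models, the graph determines the homotopy type. A flag complex built by comparing vertex neighborhoods recovers homology in every degree from a finite sample. For a model that depends on a fixed number of linear features, the numbers of samples and model evaluations are independent of the ambient dimension.

For connected non-convex models with analytic boundary, in dimension at least three, the graph determines the model itself up to a projective transformation. Unless the model is star-shaped, it also locates the data. This rigidity fails in the plane.

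## 1 Introduction

Let $K\subset\mathbb R^m$ be the set of inputs accepted by a trained model, and let $X\subset K$ be a dataset. Smith, Catanzaro, Angeloro, Patel and Bendich [19] proposed to study $K$ through *topological parallax*, which compares geodesics in $K$ between data points with straight segments. Their basic measurement is one bit per pair: does the model accept the whole segment?

They prove that a delayed death in the resulting barcode forces a void in $K$, but leave open how much of $K$ can be learned in this way. There is reason for doubt. Segments are one-dimensional, homology occurs in all degrees, and three accepted segments can surround a hole.

Our main contribution is to solve this inverse problem for data that fill the model.

1. **Topology.** Two Lipschitz models with the same graph of accepted segments are homotopy equivalent (Theorem 4.2).
2. **Geometry.** Two connected non-convex analytic models of dimension at least three with the same graph are projectively equivalent (Theorem 5.9). No more can be asked, since projective maps preserve segments.
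3. **Computation.** The homology of the model can be read from a finite graph, at a cost independent of the ambient dimension (Theorem 7.2).

The idea is to compare what different data points see. If the views from several points are nearly nested, then their convex hull nearly lies in $K$. Thus questions about edges can certify simplices of every dimension.

### 1.1 Assumptions and Motivation

We write $B(x,r)$ for a closed ball, $K^\circ$ for the interior of $K$, and $K^\varepsilon$ for its closed $\varepsilon$-neighborhood. Lebesgue measure, denoted $\operatorname{vol}$, is normalized so that the unit ball has volume $1$.

**Definition 1.1 (Regular Models).** Let $0<\tau\le1$. A nonempty compact set $K\subset B(0,1)\subset\mathbb R^m$ is *$\tau$-regular* if there is a $(1/\tau)$-Lipschitz vector field $v$ on $\mathbb R^m$, with $|v|\le1$, such that
$$B(x+tv(x),\tau t)\subset K\qquad\text{for all }x\in K,\ 0\le t\le\tau .$$
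A *regular model* is a set similar to a $\tau$-regular set for some $\tau$.

Corners are allowed, so the reach may be zero. The class includes the usual networks.

**Lemma 1.2 (Networks are Regular).** A compact set that is locally the epigraph of a Lipschitz function is regular. If $\Phi:\mathbb R^m\to\mathbb R$ is a network with ReLU, sigmoid, tanh or softplus activations, then for all but finitely many $\lambda$, the set $\{\Phi\ge\lambda\}$ is regular whenever it is nonempty and compact.

The data must explore the model, since a component containing no data cannot be detected.

**Definition 1.3 (Filling Datasets).** Let $\kappa\ge 1$. A probability measure $\mu$ on $K$ is *$\kappa$-balanced* if $\kappa^{-1}\operatorname{vol}\le\mu\le\kappa\operatorname{vol}$ on $K$. A sequence $X=(x_1,x_2,\dots)$ in $K^\circ$ *fills* $K$ if its empirical measures converge weakly to such a measure, for some $\kappa$.

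An independent sample from a balanced measure almost surely fills a regular model.

**Definition 1.4 (Parallax Graph).** A pair $(x,w)$ is *accepted* if $[x,w]\subset K$, and *rejected* otherwise. The *parallax graph* $G(X,K)$ joins the indices $i\ne j$ when $(x_i,x_j)$ is accepted.

This is the 1-skeleton of the inflexible complex $P_{\alpha,0}$ of [19] at large $\alpha$, with the filtration forgotten. Forgetting lengths has a benefit, which is immediate from the definition.

**Lemma 1.5 (Latent Models).** If $\Lambda:\mathbb R^n\to\mathbb R^m$ is linear and onto, then $G(X,\Lambda^{-1}K)=G(\Lambda X,K)$, and $\Lambda^{-1}K$ is homotopy equivalent to $K$.

For example, $\Lambda$ may be the unknown first layer of a network. It is therefore enough to work in the latent space $\mathbb R^m$.

### 1.2 Outline

Section 2 defines the nesting complex, and Section 3 controls the change in a view when the vantage point moves. Section 4 recovers topology and Section 5 recovers geometry. Section 6 interprets these results as a specification, and Section 7 gives an algorithm with a finite-sample guarantee. Section 8 collects examples. Longer proofs are in the Supplementary Material.

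### 1.3 Related Work

The closest work is [19], which supplies the measurement and the question. We know of no earlier theorem that recovers the homotopy type or projective type of a general solid from its abstract visibility graph.

Standard homology inference uses ambient or geodesic distances [16, 7, 9, 13]. From it we borrow the device of taking the image of homology between two scales. Landmark complexes [11] use visibility without coordinates, but rely on a good-cover hypothesis. For finite polygons with holes, even recognizing visibility graphs is hard [4]. Dimension-independent testing of functions of few linear features, using general queries, appears in [8].

In the language of graph limits, visibility is a graphon. Lovász and Szegedy [14] topologize a graphon by comparing neighborhoods, and Borgs, Chayes and Lovász [5] relate equivalent graphons by a coupling. We use both ideas. Persistent homology of spectral graph embeddings is studied in [20]. Huang, Jiradilok and Mossel [12] reconstruct a manifold from a random graph whose edge probability decreases with distance. Visibility is not a function of distance, and it depends globally on the unknown set.

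Our Chain Lemma is a quantitative form of Brunn's argument that the kernel of a star-shaped set is convex [6]. Exact nesting of neighborhoods is the vicinal preorder of graph theory [10], and our use of cones as carriers follows Quillen [17]. Section 5 is analogous to the theorems of Zeeman and Malament on causal order [21, 15], with tangent segments in place of light rays. It relies on Shiffman's local fundamental theorem of projective geometry [18].

## 2 The Nesting Complex

In Sections 2–4, unless stated otherwise, $K$ is $\tau$-regular and $\mu$ is $\kappa$-balanced.

The *view* from $x\in K$ is
$$V_x=\{w\in K:[x,w]\subset K\}.$$
It is compact and star-shaped about $x$. It contains $B(x+\tau v(x),\tau^2)$, so $\operatorname{vol}V_x\ge\tau^{2m}$. Put
$$\Delta(x,y)=\mu(V_x\setminus V_y).$$
This function satisfies the triangle inequality but is not symmetric.

**Definition 2.1 (Nesting Complex).** For a finite dataset $X$, let $Q_\eta$ be the flag complex on $X$ in which $x$ and $y$ are adjacent when
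$$\min\{\Delta(x,y),\Delta(y,x)\}\le\eta .$$
Let $\psi:Q_\eta\to\mathbb R^m$ be the map that sends each vertex to its data point and is affine on simplices.

**Lemma 2.2 (Simplices are Chains).** List the vertices $x_0,\dots,x_k$ of a simplex of $Q_\eta$ by increasing $\mu(V_x)$. Then $\Delta(x_i,x_j)\le\eta$ whenever $i\le j$.

This holds because $\Delta(x,y)-\Delta(y,x)=\mu(V_x)-\mu(V_y)$.

The next lemma is the source of all higher-dimensional information. Write $M(\varepsilon)=(m+1)(3/\varepsilon)^{m+1}$.

**Lemma 2.3 (Chain Lemma).** Let $x_0,\dots,x_k\in K$ satisfy $\operatorname{vol}(V_{x_i}\setminus V_{x_j})\le\beta$ for $i\le j$, and let $z$ be in their convex hull. For $0<\varepsilon\le1$,
$$\operatorname{vol}\{w\in V_{x_0}:[z,w]\not\subset K^\varepsilon\}\le\beta M(\varepsilon).$$
In particular, $z\in K^\varepsilon$ if $\beta M(\varepsilon)<\tau^{2m}$.

The bound does not depend on $k$. The proof contracts $w$ toward each vertex in turn.

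## 3 Perturbation of the Vantage Point

We first extend the cone condition to points just outside $K$.

**Lemma 3.1 (Cone Lemma).** If $0<t\le\tau$, $\operatorname{dist}(p,K)\le\tau t/8$ and $|u-v(p)|\le\tau/4$, then $B(p+tu,\tau t/2)\subset K$.

*Proof.* Let $x\in K$ be nearest to $p$. Then
$$|p+tu-x-tv(x)|\le(1+t/\tau)|p-x|+\tau t/4\le\tau t/2.\qquad\square$$

The next estimate says that few segments pass close to the boundary without clearly crossing it. Put $C_0=128\,\tau^{-3}(34/\tau)^m$.

**Lemma 3.2 (Grazing Lemma).** Let $\delta>0$, $|y-z|\le\delta$ and $0<s_0\le1$. Let $E$ be the set of $w\in K$ such that $[z,w]\subset K^\delta$ and $(1-s)y+sw\notin K^\circ$ for some $s\in[s_0,1]$. Then $\operatorname{vol}E\le C_0\delta/s_0$.

**Corollary 3.3 (Stability of Views).**

(a) If $B(y,\rho)\subset K$ and $z\in K$, then $\operatorname{vol}(V_z\setminus V_y)\le2C_0|y-z|/\rho$.

(b) Let $0<t\le\tau$, $\varepsilon=\tau t/16$, $z\in K^\varepsilon$ and $y\in B(z+tv(z),\tau t/8)$. Then $y\in K$, and
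$$\operatorname{vol}\{w\in K\setminus V_y:[z,w]\subset K^\varepsilon\}\le48C_0t/\tau^2 .$$

(c) If $x\in K^\circ$, the set of $w\in V_x$ for which $[x,w]$ meets $\partial K$ is null. In particular, $\partial V_x$ is null.

Views can jump at a corner of $K$. Part (b) replaces continuity there: a small step inward loses little of the view.

## 4 Recovering the Topology

**Theorem 4.1 (Reconstruction).** There is $c=c(m,\tau,\kappa)>0$, with $1/c$ bounded by a polynomial in $\kappa/\tau$ for fixed $m$, such that the following holds. Let
$$0<b\le c,\qquad 0<a\le c\,b^{m+2}.$$
Suppose that every point of $K$ is within $cab$ of the finite dataset $X\subset K$. Let $L_1,L_2$ be complexes with
$$Q_{a/2}\subset L_1\subset Q_{2a},\qquad Q_{b/2}\subset L_2\subset Q_{2b},$$
and let $\iota:L_1\to L_2$ be the inclusion. Then there are maps $g:K\to L_1$ and $f:L_2\to K$ with
$$f\iota g\simeq\operatorname{id}_K,\qquad \iota gf\iota\simeq\iota .$$
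Consequently, in all degrees and with any coefficients, $f_*$ restricts to an isomorphism
$$\operatorname{im}\big(H_*(L_1)\to H_*(L_2)\big)\cong H_*(K).$$

The proof is in the Supplementary Material. Our first inverse theorem follows.

**Theorem 4.2 (Parallax Determines Topology).** Let $K\subset\mathbb R^m$ and $K'\subset\mathbb R^{m'}$ be regular models, filled by $X$ and $X'$. If $G(X,K)=G(X',K')$, then $K$ and $K'$ are homotopy equivalent.

*Proof.* By Corollary 3.3(c), $\Delta(x_i,x_j)$ is the asymptotic density of the indices adjacent to $i$ but not to $j$. So both models give the same complexes $Q_\eta$ on the first $N$ indices.

Choose $b$, then $a$, then $N$, so that Theorem 4.1 applies to both models with $\iota:Q_a\to Q_b$. It provides maps $f,g$ and $f',g'$, and
$$(f\iota g')(f'\iota g)=f(\iota g'f'\iota)g\simeq f\iota g\simeq\operatorname{id}_K .$$
The other composite is treated in the same way. $\square$

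## 5 Recovering the Geometry

**Definition 5.1 (Analytic Models).** An *analytic model* is a compact connected $m$-dimensional submanifold $K\subset\mathbb R^m$, with $m\ge3$, whose boundary $\Sigma$ is real-analytic.

Analytic models are regular. They arise from networks with analytic activations at non-critical thresholds.

Let $\nu$ be the inward unit normal of $\Sigma$, let $\mathrm{II}_q(\xi,\xi')=\langle d\nu_q(\xi),\xi'\rangle$, and let $Z\subset\Sigma$ be the set where $\mathrm{II}_q$ is degenerate. The *kernel* $\ker K=\{x:V_x=K\}$ is closed. It is nonempty exactly when $K$ is star-shaped, and equals $K$ exactly when $K$ is convex.

**Definition 5.2 (Clean Segments).** An accepted pair $(x,w)$ of interior points is *clean* if $[x,w]$ meets $\Sigma$ in a single point $q$, and
$$q\notin Z,\qquad \mathrm{II}_q(w-x,w-x)>0.$$
We also call the segment clean, and call $q$ its *contact*. Let $\Sigma_+$ be the set of all contacts. An endpoint of a clean segment is *anchored*.

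Anchored points form an open subset of $K^\circ\setminus\ker K$. The next two lemmas show that clean segments are plentiful.

**Lemma 5.3 (Anchoring Lemma).** There are finitely many proper affine subspaces $H_j$ such that every point of $K^\circ\setminus(\ker K\cup\bigcup_jH_j)$ is anchored.

**Lemma 5.4 (Frontier Lemma).** Let $\mathcal F\subset K^\circ\times K^\circ$ consist of the pairs whose every neighborhood contains accepted pairs and rejected pairs, both in positive measure. The clean pairs form a dense open subset of $\mathcal F$.

An anchored point can be located from the shadows it sees.

**Lemma 5.5 (Location Lemma).** The map $x\mapsto\mathbf 1_{V_x}$ is continuous from $K$ to $L^1(K)$. If $x$ is anchored, then no other point has the same image as $x$, and the map is bi-Lipschitz near $x$.

For the rest of this section, $K\subset\mathbb R^m$ and $K'\subset\mathbb R^{m'}$ are analytic models, and $K$ is not convex. They are filled by $X$ and $X'$, with limiting measures $\mu$ and $\mu'$, and $G(X,K)=G(X',K')$.

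**Lemma 5.6 (Correspondence Lemma).** We have $m=m'$. There are open sets $D,D'$ of anchored points, of full measure in $K\setminus\ker K$ and $K'\setminus\ker K'$, and a locally bi-Lipschitz homeomorphism $\phi:D\to D'$ carrying $\mu|_D$ to $\mu'|_{D'}$. For every $x\in D$ and almost every $w\in D$,
$$[x,w]\subset K\iff[\phi(x),\phi(w)]\subset K'. \tag{5.1}$$

We show that $\phi$ preserves tangent lines, then planes, and hence is locally projective.

**Lemma 5.7 (Line Lemma).** If three points of $D$ lie on one clean segment, then their images under $\phi$ are collinear.

For a projective transformation $T$, let $A_T$ be the set of points of $K^\circ\setminus\ker K$ that have a neighborhood $O$ with $\phi=T$ on $O\cap D$. These sets are open and pairwise disjoint.

**Lemma 5.8 (Plane Lemma).** There is a locally constant assignment $q\mapsto T_q$ on $\Sigma_+$ such that $A_{T_q}$ contains all points of $K^\circ$ near $q$. It also contains every clean segment with contact $q$, apart from $q$ itself.

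**Theorem 5.9 (Parallax Determines Geometry).** Let $K,K'$ be analytic models filled by $X,X'$, with $K$ not convex. If $G(X,K)=G(X',K')$, then the dimensions agree and $K'=T(K)$ for a projective transformation $T$.

If $K$ is not star-shaped, then $T$ can be chosen so that also $\mu'=T_*\mu$, and $x_i'=T(x_i)$ for every anchored $x_i$.

The second case includes every analytic model with nonzero reduced homology. In that case, by Lemma 5.3, all points of an independent sample are almost surely anchored.

## 6 Interpretation and Specification

The Void Lemma of [19] infers from a delayed death that the model omits part of its convex hull. The omitted part may be a hole or only a dent.

Theorem 4.1 gives an exact criterion. Let $Y$ be a cycle of $L_1$ whose straight realization $\psi(Y)$ lies in $K$. The construction of $f$ shows that $f_*[Y]=[\psi(Y)]$. Hence **the model fills $Y$ if and only if $Y$ dies in $L_2$**. Moreover, every homology class of the model is detected by a cycle that survives from $L_1$ to $L_2$.

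Theorem 5.9 identifies which geometric requirements the graph can express for non-convex analytic models: exactly the projectively invariant ones. Metric requirements, such as a margin, need the edge lengths retained in [19].

## 7 Computational Methods

**Algorithm 7.1 (Homology from Segment Queries).** Given data $x_1,\dots,x_N$, thresholds $a<b$ and an integer $J$:

1. Join $i$ and $j$ if the model accepts $(1-s)x_i+sx_j$ for all $s\in\{0,1/J,\dots,1\}$.
2. Let $\widehat\Delta(i,j)$ be the fraction of the other $N-2$ indices that are joined to $i$ but not to $j$.
3. Form $\widehat Q_a\subset\widehat Q_b$ as in Definition 2.1, using $\widehat\Delta$.
4. Return the image of $H_*(\widehat Q_a)\to H_*(\widehat Q_b)$.

Over a field, the last step is an ordinary persistence computation for a flag filtration.

**Theorem 7.2 (Independence of the Ambient Dimension).** Let $K\subset\mathbb R^m$ be $\tau$-regular, and let $\Lambda:\mathbb R^n\to\mathbb R^m$ be linear and onto. Draw $x_1,\dots,x_N$ independently from any law on $\mathbb R^n$ whose image under $\Lambda$ is $\kappa$-balanced on $K$. Take $a,b$ as in Theorem 4.1 and $0<p<1/2$. If
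$$N\ge C\,a^{-2m}\log\frac1{ap},\qquad J\ge CN^2/p,$$
then Algorithm 7.1, run on the model $\Lambda^{-1}K$, returns $H_*(\Lambda^{-1}K)$ with probability at least $1-p$. Here $C=C(m,\tau,\kappa)$ is polynomial in $\kappa/\tau$ for fixed $m$.

Neither $n$ nor $\Lambda$ enters the bounds, and the algorithm is not given $\Lambda$. If $m,\tau,\kappa$ are unknown, take $b=1/\log\log N$, $a=1/\log N$ and $J=N^3$. The success probability then tends to $1$ for every such model.

## 8 Examples

**Example 8.1 (Cliques do not suffice).** Let $K=\{1\le|x|\le3\}\subset\mathbb R^2$. Three equally spaced points at radius $5/2$ are pairwise accepted. The loop through them generates $H_1(K)$, yet it bounds in the clique complex of $G(X,K)$. This is why we compare views.

**Example 8.2 (Barycenters do not suffice).** One option in [19] is to test only the midpoint of each edge. Consider
$$[-1,1]\cup[9,11]\cup[19,21]\qquad\text{and}\qquad[-1,3]\cup[19,21],$$
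with uniform measures. Under that test, both produce two disjoint cliques of masses $2/3$ and $1/3$. The first model has three components and the second has two.

**Example 8.3 (Rigidity fails in the plane).** Let $\Omega$ be an open convex set whose support function is analytic and $C^2$-close to $1$. For $0\le\beta-\alpha\le\pi/2$, let $p(\alpha,\beta)$ be the intersection of the supporting lines with normal angles $\alpha,\beta$, or the point of tangency if $\alpha=\beta$. These points form an annulus $K_\Omega$ with analytic boundary, whose outer curve is convex.

By separation of convex sets, a pair is accepted exactly when its two arcs $[\alpha,\beta]$ meet. This condition does not involve $\Omega$. The area element is comparable to $(\beta-\alpha)\,d\alpha\,d\beta$ for each $\Omega$, so filling datasets correspond. All the models $K_\Omega$ therefore have the same parallax graphs. However, $K_\Omega$ is a projective image of a round annulus only if $\Omega$ is an ellipse.

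## Limitations

The data must fill the model in its latent space, and Theorem 7.2 covers linear feature maps only. Its exponents are large and have not been optimized. Some exponential dependence on $m$ is unavoidable, because a component ten times smaller than the rest of a model carries about $10^{-m}$ of the uniform measure.

Theorem 5.9 is a uniqueness statement, with no rate or algorithm. Unlike the topological results, it does not cover ReLU models. We report no experiments.

## A Supplementary Material: Formal Proofs for Topology

**Proof of Lemma 1.2.** Call a unit vector $u$ *inward at* $p\in K$ if, for some $\theta>0$, we have $B(x+tu,\theta t)\subset K$ for all $x\in K\cap B(p,\theta)$ and $0\le t\le\theta$. A Lipschitz epigraph has an inward vector at every point.

The listed networks are locally Lipschitz and definable in the o-minimal structure $\mathbb R_{\exp}$. Such functions have finitely many Clarke critical values [3]. At a point of any other level, separate $0$ from the Clarke subdifferential. By upper semicontinuity and the mean value theorem, the separating direction is inward.

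Now scale $K$ into the unit ball. Combine finitely many inward vectors by a subordinate Lipschitz partition of unity, $v=\sum\rho_iu_i$. For $|e|\le1$, the point $x+tv(x)+\tau te$ is reached from $x\in K$ by the successive steps $t\rho_i(x)(u_i+\tau e)$. If $\tau$ is small, each step stays in $K$. $\square$

**Proof of Lemma 2.3.** By Carathéodory's theorem, $z=\sum_{j=1}^r\lambda_jy_j$ is a convex combination of a subsequence $y_1,\dots,y_r$ of the $x_i$, with $r\le m+1$. Put $y_0=x_0$. Fix $0<s\le1$ and define
$$h_j(w)=\frac{sw+(1-s)\sum_{i=1}^j\lambda_iy_i}{s+(1-s)\sum_{i=1}^j\lambda_i},\qquad 0\le j\le r.$$
Each $h_j$ is a homothety of ratio at least $s$. Moreover,
$$h_0(w)=w,\qquad h_j(w)\in[y_j,h_{j-1}(w)],\qquad h_r(w)=(1-s)z+sw.$$

Discard those $w$ for which $h_{j-1}(w)\in V_{y_{j-1}}\setminus V_{y_j}$ for some $j$. They have volume at most $(m+1)\beta s^{-m}$. For any remaining $w\in V_{x_0}$, induction gives $h_j(w)\in V_{y_j}$, because $V_{y_j}$ is star-shaped about $y_j$. Thus $(1-s)z+sw\in K$.

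Apply this for $s=1/J,2/J,\dots,1$, where $J=\lceil2/\varepsilon\rceil\le3/\varepsilon$. The total discarded volume is at most $\beta M(\varepsilon)$. Every point of $[z,w]$ is within $2/J\le\varepsilon$ of one of these $J$ points. The last assertion follows from $\operatorname{vol}V_{x_0}\ge\tau^{2m}$. $\square$

**Proof of Lemma 3.2.** Take a $\tau/8$-net of the unit ball with at most $(17/\tau)^m$ elements. For $u$ in the net, let $E_u$ be the set of $w\in E$ for which some $q=(1-s)y+sw$, with $s\in[s_0,1]$, satisfies $q\notin K^\circ$ and $|v(q)-u|\le\tau/8$. These compact sets cover $E$. Put
$$\ell_0=\frac{16\delta}{\tau s_0},\qquad \ell_1=\frac{\tau^2}8 .$$

Suppose that $w\in E_u$ and $w-\ell u\in E$ for some $\ell\in[\ell_0,\ell_1]$. With $q,s$ as above, set $t=s\ell$ and
$$p=q-tu=(1-s)y+s(w-\ell u).$$
This point is within $\delta$ of $[z,w-\ell u]$, so $\operatorname{dist}(p,K)\le2\delta\le\tau t/8$. Also $|v(p)-u|\le\tau/8+t/\tau\le\tau/4$. Lemma 3.1 gives $q\in K^\circ$, a contradiction.

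Hence the translates $E_u+j\ell_0u$, for integers $0\le j\le\ell_1/\ell_0$, are disjoint subsets of $B(0,2)$. So $\operatorname{vol}E_u\le2^m\ell_0/\ell_1$. Summing over the net gives the bound. $\square$

**Proof of Corollary 3.3.** (a) The segment $[y,w]$ can leave $K$ only at a parameter $s\ge\rho/2$. Apply Lemma 3.2 with $\delta=|y-z|$.

(b) Write $y=z+tu$, where $|u-v(z)|\le\tau/8$. Lemma 3.1 gives $y\in K$. Suppose $[z,w]\subset K^\varepsilon$ and $s\le\tau^2/24$. The point $p=(1-s)z+sw$ satisfies $|p-z|\le3s$, so $|u-v(p)|\le\tau/4$. Lemma 3.1, with $(1-s)t\ge t/2$ in place of $t$, gives
$$(1-s)y+sw=p+(1-s)tu\in K.$$
Now apply Lemma 3.2 with $\delta=2t$ and $s_0=\tau^2/24$.

(c) Apply Lemma 3.2 with $y=z=x$ and $s_0=\operatorname{dist}(x,\partial K)/2$, and let $\delta\to0$. If $[x,w]\subset K^\circ$, then $w$ is interior to $V_x$. $\square$

**Proof of Theorem 4.1.** Put
$$t=\frac{\tau^2b}{384\kappa C_0},\qquad\varepsilon=\frac{\tau t}{16},\qquad\varepsilon_0=\frac{\tau^2}{16},\qquad\delta=cab .$$
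We can choose $c$ of the stated size so that the hypotheses imply
$$2\kappa bM(\varepsilon_0)<\tau^{2m},\qquad 2\kappa^2aM(\varepsilon)\le\frac b8,\qquad\frac{32\kappa C_0\delta}{\tau t}\le\frac a2. \tag{A.1}$$
These also give $b<\tau^{2m}$, $t\le\tau$, $2a\le b/8$ and $2\delta\le\tau t/8$.

*The map $f$.* Lemmas 2.2 and 2.3 and (A.1) give
$$\psi(Q_{2b})\subset K^{\varepsilon_0},\qquad\psi(Q_{2a})\subset K^\varepsilon .$$
Let $r_\lambda(p)=p+\lambda v(p)$ for $0\le\lambda\le\tau$. Lemma 3.1 gives $r_\tau(K^{\varepsilon_0})\subset K$, so we may define $f=r_\tau\psi$.

Each $r_\lambda$ preserves $K$. It also preserves $K^\varepsilon$: if $x\in K$ and $|p-x|\le\varepsilon$, then $|r_\lambda(p)-r_\lambda(x)|\le\varepsilon+\lambda\tau$, while $B(r_\lambda(x),\lambda\tau)\subset K$.

*The map $g$.* For $z\in K^\varepsilon$, Lemma 3.1 gives $B(r_t(z),\tau t/2)\subset K$. Let $g(z)$ have barycentric coordinates proportional to
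$$\max\{0,\,2\delta-|x-r_t(z)|\},\qquad x\in X.$$
By density, these weights are not all zero. The vertices with positive weight are within $4\delta$ of each other, and each is the center of a ball of radius $\tau t/4$ in $K$. By Corollary 3.3(a) and (A.1), they span a simplex of $Q_{a/2}$. Thus $g:K^\varepsilon\to L_1$ is continuous.

*The first homotopy.* For $z\in K$, we have $\psi g(z)\in B(z+tv(z),\tau t)$. The segment from $z$ to this point lies in $K$. Hence $f\iota g=r_\tau\psi g\simeq r_\tau\simeq\operatorname{id}_K$.

*The second homotopy.* For a simplex $\sigma$ of $L_1$, let $\operatorname{car}(\sigma)$ be the full subcomplex of $Q_{b/2}$ on
$$\{y\in X:\Delta(x,y)\le b/4\text{ for some vertex }x\text{ of }\sigma\}.$$
It contains $\sigma$, and it grows with $\sigma$. Let $x_0$ be the first vertex of $\sigma$ in the order of Lemma 2.2. Every vertex $y$ of $\operatorname{car}(\sigma)$ has $\Delta(x_0,y)\le2a+b/4\le b/2$. Since $Q_{b/2}$ is a flag complex, $\operatorname{car}(\sigma)$ is a cone with apex $x_0$.

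Let $z\in\psi(\sigma)$, and let $y$ have positive weight in $g(z)$. Split $V_{x_0}\setminus V_y$ according to whether $[z,w]\subset K^\varepsilon$. Lemma 2.3 and Corollary 3.3(b) give
$$\Delta(x_0,y)\le2\kappa^2aM(\varepsilon)+48\kappa C_0t/\tau^2\le b/4 .$$
So $g\psi(\sigma)\subset\operatorname{car}(\sigma)$.

Two maps with a common monotone carrier by contractible subcomplexes are homotopic [2, Lemma 10.1]. Therefore
$$\iota\simeq\iota g\psi\simeq\iota gr_\tau\psi=\iota gf\iota .$$

Finally, the first homotopy makes $f_*$ surjective on $\operatorname{im}\iota_*$, and the second makes it injective there. $\square$

**Proof of Theorem 7.2.** All model evaluations factor through $\Lambda$, so we may work in $\mathbb R^m$. There are three possible failures.

First, a pair may be joined although it is rejected. Its segment then lies in $K^{1/J}$, and leaves $K$ at a parameter $s\ge1/2$ measured from one of its ends. By Lemma 3.2, this has probability at most $4\kappa C_0/J$ for each pair.

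Second, the sample may fail to be $\delta$-dense, where $\delta=cab\ge ca^2$. Take a $\delta/2$-net of $K$ with at most $(5/\delta)^m$ points. By Definition 1.1, the $\delta/2$-ball about each net point contains a ball of radius $\tau\delta/4$ in $K$. So this failure has probability at most
$$(5/\delta)^m\exp\big(-N\kappa^{-1}(\tau\delta/4)^m\big).$$

Third, some $\widehat\Delta(i,j)$ computed from the true graph may differ from $\Delta(x_i,x_j)$ by more than $a/2$. Conditioning on $x_i,x_j$ and using Hoeffding's inequality bounds this probability by $2N^2e^{-(N-2)a^2/2}$.

For suitable $C$, the total is at most $p$. If none of the failures occurs, Theorem 4.1 applies to $L_1=\widehat Q_a$ and $L_2=\widehat Q_b$. $\square$

## B Supplementary Material: Formal Proofs for Geometry

We write $\mathcal H^k$ for Hausdorff measure and $H(q)$ for the affine tangent hyperplane of $\Sigma$ at $q$. Recall that a relatively closed set disconnecting a domain in $\mathbb R^k$ has positive $\mathcal H^{k-1}$-measure. We also use four elementary facts.

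**(F1)** Near a clean pair $(x,w)$ with contact $q=(1-s)x+sw$, let $F$ be the minimum, along the segment near $q$, of the signed distance to $\Sigma$, taken positive in $K^\circ$. The minimum is nondegenerate, so $F$ is analytic. A nearby pair is accepted exactly when $F\ge0$, and clean exactly when $F=0$. At $(x,w)$,
$$\nabla F=\big((1-s)\nu(q),\ s\nu(q)\big).$$
So $V_x$ is bounded near $w$ by a smooth hypersurface with inward normal $\nu(q)$ at $w$.

**(F2)** Write the points of a clean segment as $q+\alpha u$, with $(q,u)$ in the unit tangent bundle of $\Sigma$. Cleanness is an open condition on these parameters. For $\alpha\ne0$, the map $(q,u,\alpha)\mapsto q+\alpha u$ is a submersion. Indeed, varying $u$ and $\alpha$ gives all tangent directions, and moving $q$ along $u$ gives the normal component $-\alpha\,\mathrm{II}_q(u,u)\ne0$. Hence each such point lies on an $(m-2)$-parameter family of nearby lines carrying clean segments.

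**(F3)** For $x\in K^\circ$, let $S_x=\{q\in\Sigma:\langle q-x,\nu(q)\rangle=0\}$. Differentiation shows that $S_x\setminus Z$ is an $(m-2)$-manifold, with tangent space $\{\xi:\mathrm{II}_q(q-x,\xi)=0\}$.

**(F4)** On each component of $\Sigma$, a point farthest from the origin lies outside $Z$. So $Z$ is a compact analytic set of dimension at most $m-2$. It has a finite stratification into connected analytic manifolds [1]. Let $Z_j$ be the strata of dimension $m-2$. They are open in $Z$.

**Proof of Lemma 5.3.** Put $H_j=\bigcap_{q\in Z_j}H(q)$. Let $x\in K^\circ\setminus\ker K$ be unanchored.

The sets $\{w:[x,w]\subset K^\circ\}$ and $K^\circ\setminus V_x$ are nonempty, open and disjoint. The rest of $K^\circ$ therefore has positive $\mathcal H^{m-1}$-measure. It consists of the endpoints of accepted segments from $x$ that touch $\Sigma$. The directions of these segments have positive $\mathcal H^{m-2}$-measure.

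In each such direction, the first point $q$ of $\Sigma$ lies in $S_x$ and has $\mathrm{II}_q(q-x,q-x)\ge0$. If $q\notin Z$, equality holds, since otherwise $x$ would be anchored. By (F3), radial projection from $x$ then fails to be an immersion of $S_x$ at $q$. The area formula shows that these points account for an $\mathcal H^{m-2}$-null set of directions.

Thus, for some $j$, a non-null set of the directions first meets $\Sigma$ in $Z_j$. The analytic function $\langle q-x,\nu(q)\rangle$ vanishes on a subset of $Z_j$ of positive measure, and hence on all of $Z_j$. So $x\in H_j$. $\square$

**Proof of Lemma 5.4.** By (F1), clean pairs form an open subset of $\mathcal F$.

Take a small ball about a point of $\mathcal F$. Accepted pairs that touch $\Sigma$ are Lebesgue-null, by Corollary 3.3(c). So the ball contains both rejected pairs and pairs whose segment lies in $K^\circ$. The touching accepted pairs separate these two open sets, and hence have positive $\mathcal H^{2m-1}$-measure. It suffices to show that those which are not clean are $\mathcal H^{2m-1}$-null. They are of two kinds.

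A pair of the first kind is $(q+\alpha u,q+\beta u)$, with $q\in Z$ or $\mathrm{II}_q(u,u)=0$. Such $(q,u)$ form a nowhere dense analytic subset of the unit tangent bundle, which has dimension $2m-3$. So these pairs have dimension at most $2m-2$.

A pair of the second kind has two nondegenerate tangencies, at parameters $s_1\ne s_2$. Each tangency defines a function as in (F1), and the two gradients are independent because $s_1\ne s_2$. These pairs lie in countably many manifolds of dimension $2m-2$. $\square$

**Proof of Lemma 5.5.** *Continuity.* Fix $x\in K$. By Sard's theorem, almost every ray from $x$ is transverse to $\Sigma$, including at $x$ if $x\in\Sigma$. For $w\in K^\circ$ on such a ray, $\mathbf 1_{V_y}(w)$ is constant for $y\in K$ near $x$. Dominated convergence gives continuity.

*The normals span.* Now let $(x,w)$ be clean. The contacts of nearby clean segments from $x$ fill an open piece of $S_x$. Suppose $e$ is orthogonal to $\nu(q)$ throughout this piece. Differentiating gives $\mathrm{II}_q(e,\xi)=0$ for all $\xi$ tangent to $S_x$. By (F3) and nondegeneracy, $e$ is a multiple of $q-x$. Since $m\ge3$, (F2) supplies two different such lines, so $e=0$. We can therefore choose clean pairs $(x,w_1),\dots,(x,w_m)$ whose contacts $q_i$ have independent normals.

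*Uniqueness.* Suppose $V_y=V_x$ almost everywhere, and $y\notin H(q_i)$. In a small ball about $w_i$ inside $K^\circ$, membership in $V_y$ is constant along rays from $y$. By (F1), these rays cross $\partial V_x$ transversely, which contradicts Fubini's theorem. Hence $y\in\bigcap_iH(q_i)=\{x\}$.

*The Lipschitz bounds.* The upper bound is Corollary 3.3(a). For the lower bound, let $F_i$ be the function in (F1) at $(x,w_i)$. The gradients of the $F_i$ in the first variable form a basis. So there is $c_1>0$ such that, for any $y,z$ near $x$, some $i$ satisfies
$$|F_i(y,w)-F_i(z,w)|\ge c_1|y-z|$$
for all $w$ in a fixed ball about $w_i$. There, $\partial V_y$ and $\partial V_z$ are graphs over a fixed disk in $H(q_i)$, separated by at least a constant times $|y-z|$. The region between them lies in $V_y\triangle V_z$. $\square$

**Proof of Lemma 5.6.** Let $\gamma$ be a weak subsequential limit of the empirical measures of the pairs $(x_i,x_i')$. Its marginals are $\mu$ and $\mu'$. Define
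$$\Gamma=\{(x,x')\in K\times K':\mathbf 1_{V_x}(w)=\mathbf 1_{V'_{x'}}(w')\text{ for }\gamma\text{-almost all }(w,w')\}.$$
This set is closed, by Lemma 5.5.

It contains each $(x_i,x_i')$. Indeed, the two indicators agree at every $(x_j,x_j')$, and their discontinuities are $\gamma$-null by Corollary 3.3(c). Thus $\Gamma$ contains the support of $\gamma$, and projects onto both models.

Call $x,x'$ *partners* if $(x,x')\in\Gamma$. Two pairs of partners satisfy
$$\mu(V_x)=\mu'(V'_{x'}),\qquad\mu(V_x\triangle V_y)=\mu'(V'_{x'}\triangle V'_{y'}). \tag{B.1}$$
Views are closed, so $x\in\ker K$ exactly when $\mu(V_x)=1$. Hence the kernels correspond.

Let $D,D'$ be the sets of anchored points that have an anchored partner. By Lemma 5.3, applied to both marginals of $\gamma$, they have full measure outside the kernels. They are nonempty because $K$ is not convex.

By (B.1) and Lemma 5.5, two anchored partners have no other partners. This defines a bijection $\phi:D\to D'$. By compactness of $\Gamma$, partners of points near $x\in D$ are near $\phi(x)$, and conversely. So $D,D'$ are open and $\phi$ is a homeomorphism. In particular, $m=m'$.

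The map is locally bi-Lipschitz, by (B.1) and Lemma 5.5. Over $D$ and over $D'$, the measure $\gamma$ is carried by the graph of $\phi$. This gives the statement about measures, and (5.1). $\square$

**Proof of Lemma 5.7.** Primes denote images under $\phi$. By (5.1), $\phi\times\phi$ maps $\mathcal F\cap D^2$ homeomorphically onto $\mathcal F'\cap D'^2$.

Consider triples $(x_1,x_2,w)\in D^3$ on a clean segment, with $x_1,x_2$ on one side of the contact and $w$ on the other. By (F2) and Lemma 5.4, both image pairs $(x_i',w')$ are clean for a dense open set of triples. By continuity, it suffices to treat this set. Let $q_1',q_2'$ be the contacts of the image pairs.

By (F1), $V_{x_1}$ and $V_{x_2}$ have the same tangent half-space at $w$. Thus
$$\operatorname{vol}\big((V_{x_1}\triangle V_{x_2})\cap B(w,r)\big)=o(r^m).$$
By (5.1) and the bi-Lipschitz property, the same holds for the image views at $w'$. So $q_1'$ and $q_2'$ have the same inward normal $\mathbf n$. Both tangent hyperplanes contain $w'$, and hence
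$$\langle q_1'-q_2',\mathbf n\rangle=0. \tag{B.2}$$

The Gauss map of $\Sigma'$ is a local diffeomorphism at each $q_i'$, so each $q_i'$ is locally a smooth function of $\mathbf n$. The maps
$$(x_1,x_2,w)\mapsto(x_1,w)\mapsto(x_1',w')\mapsto q_1'\mapsto\mathbf n$$
are open, with the pairs taken in the manifolds of clean pairs. So (B.2) holds on an open set of normals.

Differentiate it, using $\langle dq_i',\mathbf n\rangle=0$. We find that $q_1'-q_2'$ is also orthogonal to $\mathbf n^\perp$. Thus $q_1'=q_2'$, and $x_1',x_2',w'$ are collinear.

If all three given points lie on one side of the contact, use (F2) to perturb the segment so that a point $w$ on the other side lies in $D$. Apply the previous case to $(x_1,x_2,w)$ and $(x_1,x_3,w)$, and pass to the limit. $\square$

**Proof of Lemma 5.8.** We use the following theorem of Shiffman [18].

> Let $O\subset\mathbb{RP}^m$ be connected and open, with $m\ge2$, and let $\mathcal L$ be an open set of lines covering $O$. If a continuous injection $O\to\mathbb{RP}^m$ sends $\ell\cap O$ into a line for each $\ell\in\mathcal L$, then it is the restriction of a projective transformation.

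*Step 1: if $x,y\in K^\circ$ lie on a clean segment and $x\in A_T$, then $y\in A_T$.*

By (F2), a dense set of points $y_1\in D$ near $y$ lies on clean segments that meet $D$ near $x$. Tilting such a segment about $y_1$ gives a second one. Call their lines $\ell_1,\ell_2$. Each contains an interval on which $\phi=T$, so Lemma 5.7 gives
$$\phi(y_1)\in T\ell_1\cap T\ell_2=\{Ty_1\}.$$
Continuity extends this to all points of $D$ near $y$.

*Step 2: planes go to planes.*

Fix $q\in\Sigma_+$ and a tangent vector $u$ with $\mathrm{II}_q(u,u)>0$. Let $\mathcal P$ be a small open neighborhood of $q+\operatorname{span}(u,\nu(q))$ among affine 2-planes.

Each $\Pi\in\mathcal P$ cuts $\Sigma$ near $q$ in a short arc of fixed length, whose curvature is nonzero and which bends away from $K$. Its tangent segments $\ell_\alpha$, indexed by the points of the arc, are clean, and they can be taken long enough that any two meet. The intersections $p_{\alpha\beta}$, for $\alpha<\beta$, parametrize diffeomorphically the open region $\Pi^*$ between the arc and its two end tangents.

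Choose a small open ball $U$ about $q$ such that $U\cap K^\circ$ is connected, $\mathcal P$ covers $U$, and $\Pi\cap U\cap K^\circ\subset\Pi^*$ for all $\Pi\in\mathcal P$.

All points of $\Pi^*$ are anchored. By Fubini's theorem, for almost every $\Pi$, almost every $p_{\alpha\beta}$ lies in $D$. For such a plane, fix $\alpha\ne\beta$ with $p_{\alpha\beta}\in D$, and with $p_{\alpha\theta},p_{\beta\theta}\in D$ for almost all $\theta$.

By Lemma 5.7, $\phi(\ell_\alpha\cap D)$ and $\phi(\ell_\beta\cap D)$ lie on intersecting lines, and so in a plane $\Pi'$. For almost all $\theta$, the line containing $\phi(\ell_\theta\cap D)$ has two distinct points in $\Pi'$. Continuity gives $\phi(\Pi^*\cap D)\subset\Pi'$.

*Step 3: $\phi$ is projective on each open ball $O\subset D\cap U$.*

Coplanarity passes to limits, so $\phi(\Pi\cap O)$ lies in a plane for every $\Pi\in\mathcal P$. By invariance of domain, it is open in that plane.

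The lines that meet $O$ and lie in a member of $\mathcal P$ form an open set covering $O$. Since $m\ge3$, each such line $\ell$ is the intersection of two members of $\mathcal P$. Their image planes are distinct. Otherwise both images would contain a planar neighborhood of a point of $\phi(\ell\cap O)$, contradicting injectivity. So $\phi(\ell\cap O)$ lies in a line, and Shiffman's theorem applies.

*Step 4: conclusion.*

Let $p\in U\cap K^\circ$. The members of $\mathcal P$ through $p$ cover an open cone at $p$, so one of them, $\Pi$, meets $D\cap U$. By Step 3, $\Pi^*$ meets some $A_T$. Any two points of $\Pi^*$ are connected by at most two of the segments $\ell_\alpha$, so Step 1 gives $p\in A_T$.

The connected set $U\cap K^\circ$ therefore lies in a single $A_T$. Set $T_q=T$. This is locally constant in $q$, and Step 1 gives the assertion about clean segments. $\square$

**Proof of Theorem 5.9.** The dimensions agree by Lemma 5.6, and $\Sigma_+\ne\emptyset$ by Lemma 5.3.

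*Case 1: $K$ is star-shaped.* The kernels correspond, so $K'$ is also star-shaped. Both models and both complements are connected. The Mayer–Vietoris sequence shows that $\Sigma$ and $\Sigma'$ are connected.

Fix $q_0\in\Sigma_+$ and put $T=T_{q_0}$. By continuity, $T$ maps a neighborhood of $q_0$ in $K$ into $K'$. Every $q\in\Sigma$ near $q_0$ lies in $\Sigma_+$, so there are open sets of rejected pairs arbitrarily near $(q,q)$. By (5.1), $K'$ has rejected pairs arbitrarily near $(Tq,Tq)$. Hence $Tq\in\Sigma'$.

The compact connected analytic hypersurfaces $T\Sigma$ and $\Sigma'$ of $\mathbb{RP}^m$ share an open piece, so they coincide. Then $T(K^\circ)$ and $K'^\circ$ are components of $\mathbb{RP}^m\setminus\Sigma'$ that meet. Thus $T(K)=K'$.

*Case 2: $\ker K=\emptyset$.* Remove from $K^\circ$ those $H_j$ that have codimension at least two. The remaining set is connected. We claim that each of its points $x$ lies in some $A_T$. For anchored $x$, this is Lemma 5.8.

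Suppose $x$ is unanchored. The proof of Lemma 5.3 gives a stratum $Z_j$, with $x\in H_j$, and an $\mathcal H^{m-2}$-non-null set of rays from $x$ that first meet $\Sigma$ in $Z_j$ and continue in $K$. Here $H_j$ is a hyperplane, tangent to $\Sigma$ along $Z_j$.

Near a point of $Z_j$, write $K$ as the epigraph of an analytic function $\zeta$ on $H_j$. By (F4), $\zeta$ is not identically zero. So $\zeta=h^k\omega$, where $h$ is a local defining function of $Z_j$ in $H_j$, $k\ge1$, and $\omega$ does not vanish identically on $Z_j$.

Discarding a null set of rays, and using Sard's theorem, choose one that meets $Z_j$ transversely within $H_j$ at a point $q$ with $\omega(q)\ne0$. This ray stays in $K$ on both sides of $q$. Therefore $k$ is even and $\omega(q)<0$.

Use coordinates $(t,\xi,y)$ centered at $q$, in which the ray runs along the $t$-axis and $y$ is the height above $H_j$. Then
$$\partial_t^2\zeta=h^{k-2}\big(k(k-1)(\partial_th)^2\omega+O(h)\big)<0$$
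near $q$ and off $Z_j$. For small $\xi$, the function $\zeta(\cdot,\xi)$ is thus strictly concave near $0$, with maximum $0$ at a point $t_\xi$.

Recall that $Z=Z_j$ near $q$ and that $[x,q)\subset K^\circ$. So the tangent lines to these graphs, at small $t\ne t_\xi$, give clean segments reaching from beyond $x$ to beyond $q$. Their contacts form two connected subsets of $\Sigma_+$, according to the sign of $t-t_\xi$. Lemma 5.8 assigns to them maps $T_-$ and $T_+$.

A point $(0,0,y)$ with small $y>0$ lies on a tangent segment of each kind. Hence $T_-=T_+=:T$. By the intermediate value theorem, every point near $x$ and off $H_j$ lies on one of these segments, and so in $A_T$. Continuity of $\phi$ gives $x\in A_T$, which proves the claim.

By connectedness and continuity, $\phi$ agrees with a single $T$ on all of $D$. The sets $D,D'$ are dense and have full measure, so $T(K)=K'$ and $T_*\mu=\mu'$.

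Finally, the closed relation $\Gamma$ contains the graph of $T|_K$. So $x_i$ and $T^{-1}x_i'$ are both partners of $x_i'$. If $x_i$ is anchored, then (B.1) and Lemma 5.5 give $x_i'=T(x_i)$. $\square$
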